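# Online Convex Optimization for Quantum Sequential Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret minimization for an agent that exchanges quantum messages with an unknown environment over $k$ stages and keeps a quantum memory. At stage $i$ the agent receives $x_i$ qubits and replies with $y_i$ qubits. We show that the minimax regret is governed by explicit numbers $N_i$, which count the classical histories that superdense coding can deliver by stage $i$. Over $T$ iterations, the minimax regret lies between $\frac18\min\{T,\sqrt{T\sum_iN_iy_i}\}$ and $\sqrt T\sum_i\sqrt{N_iy_i}$. When the replies have equal size, this determines it up to a universal constant at every depth. For arbitrary sizes it is determined up to a factor $O(\sqrt{\log\log d})$, where $d$ is the largest reply dimension. The main tool is a Pinsker inequality that splits the distance between two quantum strategies into one term per stage, even though such strategies have no conditional distributions. We also give a nearly optimal algorithm with closed-form updates. Applications include online learning of quantum processes, a round-by-round version of Nayak's random access bound, and an $O(1/T)$ method for multi-round quantum zero-sum games.

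## Introduction

*Counterfactual regret minimization* (Zinkevich et al. 2007) controls regret in a sequential decision process one decision point at a time. Farina, Kroer, and Sandholm (2019) showed that the principle needs neither simplexes nor linear losses: their *laminar regret decomposition* covers convex local sets and convex local losses, including the *dilated entropy* (Hoda et al. 2010). Dilated entropy is now known to give nearly optimal regret on classical decision trees (Fan, Kroer, and Farina 2024).

These results rely on one property of trees. A strategy factors into local decisions, so the later decisions of one strategy can be attached to the earlier decisions of another. In this paper we ask what remains when that property fails. The natural test case is a *quantum strategy*, or *comb* (Gutoski and Watrous 2007; Chiribella, D'Ariano, and Perinotti 2009). Combs describe players in quantum games, parties in quantum protocols, and physical processes with memory. They have a sequence form, but no behavioral form with this property. Indeed, an affine map that extends every state $\rho$ of a qubit to a joint state with marginal $\rho$ must be of the form $\rho\mapsto\rho\otimes\tau$ (Pechukas 1994).

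We show that a laminar decomposition survives for *perturbations* of a strategy. Every perturbation splits into orthogonal parts, one per stage. The effect of the $i$th part on any environment is bounded in terms of the first $i$ message sizes alone. It follows that a quantum dilated entropy is strongly convex in the operational distance between strategies. A construction based on superdense coding (Bennett and Wiesner 1992) shows that the resulting regret bound is essentially optimal.

The optimal rate was known for an agent that only prepares an $n$-qubit state. It is $\Theta(\sqrt{nT})$, attained by matrix multiplicative weights (Arora and Kale 2007; Aaronson et al. 2018). Bansal et al. (2024) proved sublinear regret for channels and combs. Raza et al. (2024) showed that general channels force exponentially many mistakes, and obtained good bounds for structured classes. Sarkar (2026) runs entropic mirror descent over single channels to control regret against channel deviations; that is the closest work to our case $k=1$. To our knowledge the rate for $k\ge2$ was open. The textbook analysis of entropic mirror descent charges the operator norm of the loss and scales with $N_k$. We obtain $\sqrt{N_k}$, and we charge each reply only for the messages that precede it.

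Several ingredients come from earlier work. The integral formula for the entropy Hessian and its Hilbert-space interpretation belong to the theory of monotone metrics (Petz 1996; Lesniewski and Ruskai 1999). The two constraints that define $N_i$ are stagewise versions of the communication bounds of Cleve et al. (1998). Our closed-form algorithm combines a quantum Blahut–Arimoto step (Ramakrishnan et al. 2021) with the idea of penalizing and then rounding inconsistent iterates (Gutoski and Wu 2013).

## Regret Minimization

At each iteration $t$, a *regret minimizer* picks a point $\omega^t$ in a compact convex set $\Omega$ and then observes a convex loss $\ell^t$. Its regret is
$$R^T=\sum_{t=1}^T\ell^t(\omega^t)-\min_{\hat\omega\in\Omega}\sum_{t=1}^T\ell^t(\hat\omega).$$

We use the standard guarantee for *follow-the-regularized-leader* (FTRL) run on subgradients (see Orabona 2019, Chapter 7). Let $\Phi$ be continuous and $\alpha$-strongly convex on $\Omega$ in some norm, with $\max\Phi-\min\Phi\le B$. If the losses are $1$-Lipschitz in that norm, then FTRL with regularizer $\Phi$, tuned for horizon $T$, satisfies
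$$R^T\le\sqrt{2BT/\alpha}.\tag{1}$$

**Quantum notation.** A *state* is a positive semidefinite operator of trace one. We write $\pi_A$ for the maximally mixed state on a register $A$ and $\|\cdot\|_2$ for the Frobenius norm. Tensor factors of the identity are omitted. Let $H(\rho)=-\operatorname{Tr}\rho\ln\rho$ and $D(\rho\|\sigma)=\operatorname{Tr}\rho(\ln\rho-\ln\sigma)$. We use four standard facts:

- $D$ does not increase under partial traces.
- $D(\rho\|\sigma)\ge\|\rho^{1/2}-\sigma^{1/2}\|_2^2$.
- If $\rho\preceq c\sigma$, then $D(\rho\|\sigma)\le\ln c$.
- $\operatorname{Tr}e^{A+A'}\le\operatorname{Tr}(e^Ae^{A'})$ for Hermitian $A,A'$ (Golden–Thompson).

In addition, if $Z\succeq0$ and $A$ is an $m$-qubit subsystem, then
$$Z\preceq4^m\,\pi_A\otimes\operatorname{Tr}_AZ.\tag{2}$$
This holds because the right side is the sum of the $4^m$ conjugates of $Z$ by Pauli operators on $A$, and one of those conjugates is $Z$.

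## Quantum Sequential Decision Making

At stage $i=1,\dots,k$, the agent receives a register $X_i$ of $x_i$ qubits. It applies an arbitrary quantum operation to $X_i$ and its memory, and sends out a register $Y_i$ of $y_i$ qubits. The agent and the environment start unentangled, and both have unlimited memory. We assume $y_i\ge1$ for all $i$ and $x_i\ge1$ for $i\ge2$. This loses no generality, since an empty message can be removed by merging stages.

For an operator $\sigma$ on $X_1Y_1\cdots X_kY_k$, let $\sigma_i$ be its marginal on the first $i$ stages, with $\sigma_0=\operatorname{Tr}\sigma$. Let $\sigma_i^-=\operatorname{Tr}_{Y_i}\sigma_i$. We call $\sigma$ *causal at stage $i$* if
$$\sigma_i^-=\sigma_{i-1}\otimes\pi_{X_i}.$$

We use the representation theorems of Gutoski and Watrous (2007) and Chiribella, D'Ariano, and Perinotti (2009), normalized as follows.

- The agent's strategies correspond exactly to the set $\Omega$ of states that are causal at every stage. The state of a strategy is obtained by feeding it halves of maximally entangled pairs.
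- Environments that end by announcing a loss in $[0,1]$ correspond exactly to *tests*. A test is an operator $L$ with $0\preceq L\preceq C_k$, for some operators $C_i\succeq0$ on $X_1Y_1\cdots Y_{i-1}X_i$ that satisfy
$$C_0=1,\qquad2^{-x_i}\operatorname{Tr}_{X_i}C_i=C_{i-1}\otimes I_{Y_{i-1}}.\tag{3}$$
Here $Y_0$ is empty.
- The expected loss of $\omega\in\Omega$ against $L$ is $\operatorname{Tr}(L\omega)$.

Up to scaling, the diagonal elements of $\Omega$ are the sequence-form strategies of a classical tree with $2^{x_i}$ observations and $2^{y_i}$ actions at stage $i$.

Let $V$ be the space of traceless Hermitian operators that are causal at every stage. It contains all differences of strategies. We equip it with the *strategy norm*
$$\|\Delta\|=\max_{L\text{ a test}}|\operatorname{Tr}(L\Delta)|.$$
Thus $\|\omega-\omega'\|$ is the largest advantage with which an environment can tell $\omega$ from $\omega'$. Every loss $\omega\mapsto\operatorname{Tr}(L\omega)$ is $1$-Lipschitz in this norm.

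## Regret in Quantum Sequential Decision Making

Define $N_0=1$ and
$$N_i=\min\big\{4^{x_i}N_{i-1},\;2^{x_1+\dots+x_i+y_1+\dots+y_{i-1}}\big\}.\tag{4}$$
The first term allows each incoming qubit to carry two bits. The second reflects that doing so consumes entanglement, which the agent must have sent earlier.

Equivalently, $N_i=2^{x_1+\dots+x_i+e_i}$, where $e_0=0$ and $e_i=\min\{e_{i-1}+x_i,\;y_1+\dots+y_{i-1}\}$. The increments $u_i=e_i-e_{i-1}$ lie in $[0,x_i]$, and $N_i=2^{x_i+u_i}N_{i-1}$. In particular, $N_i\ge2N_{i-1}$ for $i\ge2$. Set
$$W=\sum_{i=1}^kN_iy_i,\qquad S=\sum_{i=1}^k\sqrt{N_iy_i}.$$

Let $\mathcal R^T$ be the *minimax regret*: the least expected regret that a possibly randomized algorithm can guarantee against every sequence of $T$ tests.

**Theorem 1.** *For every process and every $T\ge1$,*
$$\tfrac18\min\big\{T,\sqrt{WT}\big\}\;\le\;\mathcal R^T\;\le\;\min\big\{T,\;S\sqrt{T\ln2}\big\}.$$
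*A deterministic algorithm achieves regret $S\sqrt{T\ln2}$ for all convex losses that are $1$-Lipschitz in the strategy norm.*

The next corollary compares the two sides. Its proof is in the supplementary material.

**Corollary 1.** *If $y_i\le y_k$ for all $i$, then $\mathcal R^T$ lies between $\frac18$ and $3$ times $\min\{T,\sqrt{N_ky_kT}\}$. For every process,*
$$S\le\sqrt W\cdot\min\Big\{\sqrt k,\;\sqrt{1+\lceil\log_2\textstyle\max_iy_i\rceil}+2.5\Big\}.$$

For example, suppose that every message has $n$ qubits. Then $N_k=2^{(2k-1)n}$, and
$$\mathcal R^T=\Theta\Big(\min\Big\{T,\sqrt{n\,2^{(2k-1)n}\,T}\Big\}\Big),$$
with constants independent of $k$ and $n$. The corresponding classical tree has only $2^{kn}$ observation histories.

As a second example, let the agent send $n$ qubits, receive $q\le n$ qubits, and reply with one qubit. Then $\mathcal R^T=\Theta(\sqrt{(n+4^q)T})$ for $T\ge n+4^q$. The costs of the two stages add, even though the reply may be entangled with the entire first message.

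The upper bound uses the definition of $N_i$ through the following lemma.

**Lemma 1.** *Let $C_1,\dots,C_k\succeq0$ satisfy (3).*

*(a) If $\sigma$ is causal at every stage, then $\operatorname{Tr}(C_k\sigma)=\operatorname{Tr}\sigma$.*

*(b) $C_i\preceq N_iI$ for every $i$.*

*(c) If $\sigma\succeq0$ is causal at stages $i+1,\dots,k$, and $E$ is any operator on the first $i$ stages, then*
$$\operatorname{Tr}(C_kE\sigma E^\dagger)\le N_i\operatorname{Tr}(E\sigma E^\dagger).$$

*Proof.* If $\tau$ is causal at stage $j$, then (3) gives
$$\operatorname{Tr}(C_j\tau)=\operatorname{Tr}\big(C_j(\tau_{j-1}\otimes\pi_{X_j})\big)=\operatorname{Tr}(C_{j-1}\tau).$$
Iterating this proves (a).

By (2) and (3), $C_i\preceq4^{x_i}C_{i-1}$. Also, the largest eigenvalue of $C_i$ is at most its trace, which equals the second term in (4). Induction proves (b).

For (c), the operator $\tau=E\sigma E^\dagger$ is still causal at stages $i+1,\dots,k$, since $E$ does not act on those stages. Hence $\operatorname{Tr}(C_k\tau)=\operatorname{Tr}(C_i\tau)\le N_i\operatorname{Tr}\tau$. ∎

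## Laminar Decomposition of the Strategy Norm

For $\omega\in\Omega$, define the *local regularizer* at stage $i$ by
$$\phi_i(\omega)=D(\omega_i\,\|\,\omega_i^-\otimes\pi_{Y_i})=H(\omega_{i-1})-H(\omega_i)+(x_i+y_i)\ln2.$$
On diagonal strategies this is the dilated entropy of one level of the tree, up to scaling and an additive constant. By (2),
$$0\le\phi_i\le2y_i\ln2.\tag{5}$$
The Bregman divergence of $\phi_i$ is
$$\delta_i(\omega,\omega')=D(\omega_i\|\omega'_i)-D(\omega_{i-1}\|\omega'_{i-1}).$$

Classically, $\delta_i$ is an average divergence between conditional distributions, and the chain rule relates it to what an environment observes. The next theorem supplies such a relation without conditioning.

**Theorem 2 (laminar Pinsker inequality).** *For all positive definite $\omega,\omega'\in\Omega$,*
$$\|\omega-\omega'\|\le\sum_{i=1}^k\sqrt{\tfrac12N_i\,\delta_i(\omega,\omega')}.$$

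For $k=1$ and $x_1=0$, this is the quantum Pinsker inequality with its sharp constant.

*Proof.* Fix a positive definite $\rho\in\Omega$ and a direction $\Delta\in V$. Let $h_i$ be the second derivative of $\phi_i$ at $\rho$ along $\Delta$. We first show that $h_i\ge0$ and
$$\|\Delta\|\le\tfrac12\sum_i\sqrt{N_ih_i}.\tag{6}$$

*Splitting the perturbation.* For $s\in(0,1)$, define an inner product on operators by
$$\langle A,A'\rangle_s=\operatorname{Tr}\big[A^\dagger\big(sA'\rho+(1-s)\rho A'\big)\big],$$
and write $|\cdot|_s$ for its norm. Let $K_i$ be the unique operator on the first $i$ stages such that
$$sK_i\rho_i+(1-s)\rho_iK_i=\Delta_i.$$
In an eigenbasis of $\rho_i$ with eigenvalues $\lambda_a$, its entries are $(\Delta_i)_{ab}/(s\lambda_b+(1-s)\lambda_a)$. We have $K_0=0$ because $\Delta$ is traceless.

Every operator $A$ on the first $i$ stages satisfies $\langle A,K_i\rangle_s=\operatorname{Tr}(A^\dagger\Delta)$. Hence $E_i=K_i-K_{i-1}$ is orthogonal to all operators on the first $i-1$ stages, including $K_{i-1}$. This gives
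$$|E_i|_s^2=|K_i|_s^2-|K_{i-1}|_s^2,\qquad\Delta=\sum_{i=1}^k\big(sE_i\rho+(1-s)\rho E_i\big).\tag{7}$$

Integrating the entrywise formula over $s$ yields
$$\int_0^1|K_i|_s^2\,ds=\sum_{a,b}|(\Delta_i)_{ab}|^2\,\frac{\ln\lambda_a-\ln\lambda_b}{\lambda_a-\lambda_b},$$
where the quotient means $1/\lambda_a$ when $\lambda_a=\lambda_b$. The right side is the second derivative of $-H$ at $\rho_i$ along $\Delta_i$. Therefore
$$h_i=\int_0^1|E_i|_s^2\,ds\ge0.\tag{8}$$

*Bounding each part.* Fix a test $L\preceq C_k$, and put $L'=C_k-L\succeq0$ and $G=L-L'$. Lemma 1(a) gives $\operatorname{Tr}(C_k\rho)=1$ and $\operatorname{Tr}(G\Delta)=2\operatorname{Tr}(L\Delta)$.

Let $E$ act on the first $i$ stages. Two applications of Cauchy–Schwarz, followed by Lemma 1(c), give
$$\begin{aligned}|\operatorname{Tr}(GE\rho)|&\le\sum_{J\in(L,L')}\sqrt{\operatorname{Tr}(J\rho)\operatorname{Tr}(JE\rho E^\dagger)}\\&\le\sqrt{\operatorname{Tr}(C_k\rho)\operatorname{Tr}(C_kE\rho E^\dagger)}\\&\le\sqrt{N_i\operatorname{Tr}(E\rho E^\dagger)}.\end{aligned}$$
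Since $|\operatorname{Tr}(G\rho E)|=|\operatorname{Tr}(GE^\dagger\rho)|$, the same bound applied to $E^\dagger$ controls the other order of multiplication.

Now $|E|_s^2=s\operatorname{Tr}(E\rho E^\dagger)+(1-s)\operatorname{Tr}(E^\dagger\rho E)$. By (7) and concavity of the square root,
$$2|\operatorname{Tr}(L\Delta)|\le\sum_i\sqrt{N_i}\,|E_i|_s.$$
Integrating over $s$, and using (8) and Jensen's inequality, proves (6).

*Integrating along a segment.* Take $\Delta=\omega-\omega'$ and $\rho=\omega'+r\Delta$ for $r\in[0,1]$. Taylor's formula gives $\delta_i(\omega,\omega')=\int_0^1(1-r)h_i(r)\,dr$. Averaging (6) against the density $2(1-r)$ and applying Jensen's inequality proves the theorem. ∎

**Proof of the upper bound in Theorem 1.** Define the *quantum dilated entropy*
$$\Phi=\sum_iw_i\phi_i,\qquad w_i=S\sqrt{N_i/y_i}.$$
The weights satisfy $\sum_iN_i/w_i=1$. So Theorem 2 and Cauchy–Schwarz give
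$$\sum_iw_i\,\delta_i(\omega,\omega')\ge2\|\omega-\omega'\|^2.$$
Thus $\Phi$ is $4$-strongly convex on the positive definite strategies. These are dense in $\Omega$, because $\Omega$ contains the maximally mixed state. By continuity, $\Phi$ is $4$-strongly convex on all of $\Omega$.

By (5), $0\le\Phi\le2S^2\ln2$. Hence (1) gives regret at most $S\sqrt{T\ln2}$. Against tests, the regret is also at most $T$, since losses lie in $[0,1]$. ∎

## A Lower Bound from Superdense Coding

We now show that a strategy can store order $W$ classical bits, any one of which an environment can read without error.

**Lemma 2.** *For some $M\ge W/4$, there are strategies $(\omega^b)_{b\in\{0,1\}^M}$ and $M$ environments, each of which outputs a bit, such that environment $m$ always outputs $b_m$ against $\omega^b$.*

*Proof.* Let $j$ be the least index with $y_j\ge2(e_k-e_j)$. It exists because $k$ qualifies. The agent uses its replies as follows.

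- At stages $i<j$, it sends $y_i$ halves of Bell pairs and keeps the other halves.
- At stage $j$, it sends $e_k-e_j$ such halves and $d_j=y_j-(e_k-e_j)\ge y_j/2$ data bits.
- At stages $i>j$, it sends $d_i=y_i$ data bits.

Before stage $i$, the environment has received at least $e_i$ halves. For $i\le j$, this follows from $e_i\le y_1+\dots+y_{i-1}$. For $i>j$, it has received at least $e_j+(e_k-e_j)=e_k$.

The environment can therefore spend $u_i$ halves at stage $i$ to send $2u_i$ bits by superdense coding. It sends one more bit in each of the other $x_i-u_i$ qubits. After decoding $X_i$, the agent knows a history chosen by the environment out of $N_i$ possibilities.

Arrange the string $b$ into tables, one for each $i\ge j$, with $N_i$ rows of $d_i$ bits. At stage $i$, the data bits sent by $\omega^b$ are the row indexed by the current history. To read an entry, the environment sends the appropriate history and measures the appropriate qubit.

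The number of entries is $M=\sum_{i\ge j}N_id_i$. So $\sum_{i\ge j}N_iy_i\le2M$ and $N_k\le M$. For $i<j$, minimality of $j$ gives
$$y_i<2(e_k-e_i)\le\sum_{l>i}(x_l+u_l)=\log_2(N_k/N_i).$$
These logarithms are distinct positive integers. Hence
$$\sum_{i<j}N_iy_i\le N_k\sum_{m\ge1}m2^{-m}=2N_k\le2M,$$
and so $W\le4M$. ∎

**Proof of the lower bound in Theorem 1.** Let $M'=\min\{M,T\}$ and $r=\lfloor T/M'\rfloor\ge T/(2M')$. Use each of the first $M'$ environments for $r$ iterations. In each iteration, draw a fresh uniform bit and charge loss $1$ if the environment's output differs from it. Any remaining iterations have zero loss.

Every algorithm has expected loss $M'r/2$. The comparator $\omega^b$ that stores a majority bit for each block has expected loss
$$\frac{M'}2\big(r-\mathbb E|\xi_1+\dots+\xi_r|\big),$$
where the $\xi_t$ are independent uniform signs. Khintchine's inequality gives $\mathbb E|\xi_1+\dots+\xi_r|\ge\sqrt{r/2}$ (Szarek 1976). The expected regret is therefore at least
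$$\tfrac14\sqrt{M'T}\ge\tfrac18\min\{T,\sqrt{WT}\}.\qquad∎$$

## A Regret Minimizer with Closed-Form Updates

FTRL with $\Phi$ solves a convex program at every iteration. We now give an algorithm that uses only $O(k)$ partial traces, matrix products, and eigendecompositions per iteration.

The algorithm maintains a positive definite state $\sigma$, which need not be causal. Initially $\sigma$ is maximally mixed. Each iteration has three steps.

1. Set $M_i=(\sigma_{i-1}\otimes\pi_{X_i})^{1/2}(\sigma_i^-)^{-1/2}$, and play $\omega=(M_1\cdots M_k)\,\sigma\,(M_1\cdots M_k)^\dagger$.
2. Observe the test $L$, and form the state $\tau\propto\exp(\ln\sigma-\eta L)$.
3. Replace $\sigma$ by the state $\sigma^+\propto\exp\big(\sum_i(\ln\tau_i-\ln\tau_i^-)\big)$.

For diagonal operators, Step 3 multiplies the behavioral probabilities of $\tau$ and returns a causal state. In general it need not, and Step 1 repairs the defect.

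**Theorem 3.** *Let $y=\sum_iy_i$, $\gamma=\min\{1,\sqrt{N_ky/(2T)}\}$, and $\eta=\gamma/N_k$. The algorithm always plays a point of $\Omega$, and its regret against any $T$ tests is at most $5\sqrt{N_kyT}$.*

The proof is in the supplementary material. By Theorem 1, this algorithm is optimal up to a factor $O(\sqrt{y/y_k})$. That factor is constant for channels and $O(\sqrt k)$ for replies of equal size.

## Application Domains

### Online learning of quantum processes

Let $\omega^*\in\Omega$ be an unknown process. A learner sees arbitrary tests $L^t$ one at a time and predicts $\operatorname{Tr}(L^t\omega^*)$. It then receives a number $v^t$ within $\epsilon/3$ of the true value. A *mistake* is a prediction that is off by more than $\epsilon$. Aaronson et al. (2018) studied this model for states.

**Corollary 2.** *Some learner makes at most $7S^2/\epsilon^2$ mistakes. For $\epsilon<1/2$, every deterministic learner can be forced to make at least $W/4$ mistakes.*

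*Proof.* Run the algorithm of Theorem 1 with horizon $m=\lceil7S^2/\epsilon^2\rceil$, and predict with its current iterate. Give it the loss $\omega\mapsto|\operatorname{Tr}(L^t\omega)-v^t|$ only when that loss exceeds $2\epsilon/3$ at the current iterate.

Every mistake causes an update, and every update adds more than $\epsilon/3$ to the regret against $\omega^*$. Reaching $m$ updates would give $m\epsilon/3<S\sqrt{m\ln2}$, which is false.

For the lower bound, present the environments of Lemma 2 in order. Choose each $b_m$ at distance at least $1/2$ from the prediction. ∎

### Interactive random access codes

Alice holds $b\in\{0,1\}^M$ and Bob holds an index $m$. They start unentangled. At stage $i$, Bob sends $x_i$ qubits and Alice replies with $y_i$ qubits.

**Corollary 3.** *If Bob outputs $b_m$ with probability at least $1/2+\epsilon$ on every input, then $M\le S^2\ln2/\epsilon^2$. Conversely, some $M\ge W/4$ is achievable without error.*

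*Proof.* Draw $b$ uniformly. At iteration $t=1,\dots,M$, let the environment be Bob with index $t$, and charge loss $1$ if his output differs from $b_t$. Any learner has expected loss $M/2$, while Alice's strategy for $b$ has loss at most $(1/2-\epsilon)M$. Theorem 1 gives $\epsilon M\le S\sqrt{M\ln2}$. The converse is Lemma 2. ∎

With a single message from Alice, this is the bound of Nayak (1999) up to a constant. For interactive protocols with constant $\epsilon$, the privacy tradeoff of Jain, Radhakrishnan, and Sen (2009) implies $M\le2^{O(1+\sum_ix_i)}\sum_iy_i$. Corollary 3 identifies the exponent and the dependence on the order of the messages.

### Multi-round zero-sum quantum games

Two initially unentangled players each interact with a referee, who pays Player 2 an amount in $[0,1]$. The expected payment $g(\omega,\nu)$ is bilinear. Fixing either player's strategy makes it a test for the other (Gutoski and Watrous 2007). Let $S_1,S_2$ be the values of $S$ for the two players.

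**Corollary 4.** *Mirror prox with the players' quantum dilated entropies reaches saddle-point gap $O(S_1S_2/T)$ after $T$ iterations.*

The proof is in the supplementary material. This extends to any number of rounds the $O(1/T)$ rate that Vasconcelos et al. (2023) obtained when each player sends a single state. We do not claim that the factor $S_1S_2$ is optimal for solving games.

## Conclusions and Future Research

We showed that the laminar principle does not require a strategy to factor into local decisions. For quantum strategies it is enough that perturbations split by stage and that later messages cannot amplify an earlier part. The resulting regret is essentially determined by the number of classical bits that a strategy can store for exact retrieval.

Our bounds leave a gap when the reply sizes decrease roughly geometrically, so that many terms $N_iy_i$ are comparable. The gap is at most $O(\sqrt{\log\log d})$, and we do not know whether it can be removed. It is also open whether closed-form updates can attain the full bound of Theorem 1.

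## Supplementary Material

### Proof of Corollary 1

Recall that $N_i\le2^{i-k}N_k$. If $y_i\le y_k$ for all $i$, then
$$S\le\sqrt{N_ky_k}\sum_{m\ge0}2^{-m/2}<3.42\sqrt{N_ky_k}.$$
Since $W\ge N_ky_k$ and $3.42\sqrt{\ln2}<3$, the first claim follows from Theorem 1.

In general, Cauchy–Schwarz gives $S\le\sqrt{kW}$. Now let $r=\lceil\log_2\max_iy_i\rceil$. The stages $i\ge k-r$ contribute at most $\sqrt{(r+1)W}$ to $S$. Each earlier stage has $N_iy_i\le2^{-(k-r-i)}N_k$. Together, the earlier stages contribute at most $\sqrt{N_k}\sum_{m\ge1}2^{-m/2}<2.5\sqrt W$. ∎

### Proof of Theorem 3

Write $N=N_k$. Measure the failure of causality of a state $\rho$ by
$$P(\rho)=\sum_iP_i(\rho),\qquad P_i(\rho)=D(\rho_i^-\,\|\,\rho_{i-1}\otimes\pi_{X_i}).$$
This quantity vanishes on $\Omega$. Fix a comparator $\hat\omega\in\Omega$. We analyze the three steps of an iteration in turn.

**Step 1.** Let $A_i=M_{i+1}\cdots M_k\sigma^{1/2}$ for $0\le i\le k$. We claim that $A_iA_i^\dagger$ is causal at stages $i+1,\dots,k$ and has marginal $\sigma_i$ on the first $i$ stages.

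The claim is immediate for $i=k$. Conjugating by $M_i$ preserves causality at the later stages. It also changes the marginal $\sigma_i^-$ into $\sigma_{i-1}\otimes\pi_{X_i}$. So the claim passes from $i$ to $i-1$. In particular, $\omega=A_0A_0^\dagger\in\Omega$.

We have $A_{i-1}-A_i=(M_i-I)A_i$. Applying Lemma 1(c) to $A_iA_i^\dagger$ with $E=M_i-I$ gives
$$\|L^{1/2}(A_{i-1}-A_i)\|_2^2\le N_i\big\|(\sigma_{i-1}\otimes\pi_{X_i})^{1/2}-(\sigma_i^-)^{1/2}\big\|_2^2\le N_iP_i(\sigma).$$
Since $\sum_iN_i\le2N$, the triangle inequality and Cauchy–Schwarz yield
$$\sqrt{\operatorname{Tr}(L\omega)}\le\sqrt{\operatorname{Tr}(L\sigma)}+\sqrt{2N\,P(\sigma)}.\tag{9}$$

**Step 2.** Lemma 1(b) gives $0\preceq L\preceq NI$. Hence
$$e^{-\eta L}\preceq I-\eta L+\tfrac12\eta^2L^2\preceq I-\eta(1-\gamma/2)L.$$
Bounding the normalizing constant of $\tau$ by the Golden–Thompson inequality, we obtain
$$D(\hat\omega\|\tau)\le D(\hat\omega\|\sigma)+\eta\operatorname{Tr}(L\hat\omega)-\eta(1-\gamma/2)\operatorname{Tr}(L\sigma).\tag{10}$$

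**Step 3.** Write $\sigma^+=e^\theta/z$, where $\theta=\sum_i(\ln\tau_i-\ln\tau_i^--x_i\ln2)$ and $z=\operatorname{Tr}e^\theta$. For any state $\rho$, expanding the definitions and telescoping the entropies gives
$$D(\rho\|\sigma^+)-\ln z=P(\rho)+\sum_i\big[D(\rho_i\|\tau_i)-D(\rho_i^-\|\tau_i^-)\big].$$
By monotonicity,
$$D(\rho_{i-1}\|\tau_{i-1})\le D(\rho_i^-\|\tau_i^-)\le D(\rho_i\|\tau_i).$$
So the sum on the right lies between $0$ and $D(\rho\|\tau)$. Taking $\rho=\sigma^+$ shows that $-\ln z\ge P(\sigma^+)$. Taking $\rho=\hat\omega$ then gives
$$D(\hat\omega\|\sigma^+)+P(\sigma^+)\le D(\hat\omega\|\tau).\tag{11}$$

**Summing over iterations.** Let $p_t=\operatorname{Tr}(L^t\omega^t)$ and
$$c_t=(1-\gamma/2)\operatorname{Tr}(L^t\sigma^t)+P(\sigma^t)/\eta.$$
The initial state has $P(\sigma^1)=0$. By (5), it also has $D(\hat\omega\|\sigma^1)=\sum_i\phi_i(\hat\omega)\le2y\ln2$. Summing (10) and (11) therefore gives
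$$\sum_tc_t\le\sum_t\operatorname{Tr}(L^t\hat\omega)+\frac{2y\ln2}{\eta}.$$

By (9), Cauchy–Schwarz, and $\gamma\le1$,
$$p_t\le\Big(\frac1{1-\gamma/2}+2\gamma\Big)c_t\le(1+3\gamma)c_t.$$
Since $p_t\le1$, this implies $p_t\le c_t+3\gamma$. Hence
$$R^T\le\frac{2Ny\ln2}{\gamma}+3\gamma T.$$
If $\gamma<1$, the right side equals $(2\sqrt2\ln2+3/\sqrt2)\sqrt{NyT}<5\sqrt{NyT}$. If $\gamma=1$, then $T\le Ny$, so $R^T\le T\le\sqrt{NyT}$. ∎

### Proof of Corollary 4

We first check a standard duality fact: every $\Delta\in V$ equals $\|\Delta\|(\omega-\omega')$ for some $\omega,\omega'\in\Omega$.

Consider minimizing $\operatorname{Tr}Z$ over Hermitian operators $Z$ that are causal at every stage and satisfy $Z\succeq0$ and $Z\succeq\Delta$. Large multiples of $I$ are strictly feasible, and the minimum is attained by compactness. By semidefinite duality, the minimum equals the maximum of $\operatorname{Tr}(L\Delta)$ over $L,L'\succeq0$ such that $L+L'-I$ is orthogonal to all causal operators.

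The orthogonality condition says that $L+L'=I+\sum_iZ_i$, where $Z_i$ acts on $X_1Y_1\cdots Y_{i-1}X_i$ and $\operatorname{Tr}_{X_i}Z_i=0$. The operators $C_i=I+\sum_{j\le i}Z_j$ then satisfy (3). They are positive semidefinite, because $C_k=L+L'$ is and partial traces preserve positivity. So $L$ is a test. Conversely, every test is dual feasible by Lemma 1(a).

Replacing $L$ by $C_k-L$ reverses the sign of $\operatorname{Tr}(L\Delta)$, so the optimal value is $\|\Delta\|$. For an optimal $Z$, both $Z$ and $Z-\Delta$ are causal and positive semidefinite, with trace $\|\Delta\|$. This proves the fact.

Applying the fact to a direction $\Delta'$ of Player 2 gives
$$|g(\Delta,\Delta')|=\|\Delta'\|\,|g(\Delta,\nu)-g(\Delta,\nu')|\le2\|\Delta\|\,\|\Delta'\|.$$

Nemirovski (2004) proves the following. If $|g(\Delta,\Delta')|\le\Lambda\|\Delta\|\|\Delta'\|$, and the two regularizers are $\alpha$-strongly convex with ranges $B_1$ and $B_2$, then mirror prox has gap $O(\Lambda\sqrt{B_1B_2}/(\alpha T))$. Here $\Lambda=2$, $\alpha=4$, and $B_p\le2S_p^2\ln2$ for $p=1,2$. ∎
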